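# A SHORT PROOF OF THE LPCC REFORMULATION OF BOUNDED BINARY-CONSTRAINED QUADRATIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Hou, and Pang reformulate a bounded binary-constrained quadratic program with complementarity constraints as a binary-constrained linear program with linear complementarity constraints (LPCC) having the same global minimizers. We give a short proof of their theorem whose only cited ingredient is Farkas' lemma. Choosing a multiplier of smallest support replaces their estimate based on Slater points, and removes their assumptions of piecewise solvability and Slater regularity. The multiplier bounds built into the LPCC must be sufficiently large. We specify valid bounds and show by an example that the originally printed ones can be too small. We also show that a different LPCC is exact for every solvable problem of this class, with a proof that needs neither bounds nor Farkas' lemma.

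**Key words.** binary-constrained quadratic program, linear program with complementarity constraints, basic multiplier, Farkas' lemma

**MSC codes.** 90C11, 90C20, 90C26, 90C33

## 1. Introduction.

Giannessi and Tomasin [3] observed that the objective of a quadratic program (QP) agrees, on the set of Karush–Kuhn–Tucker (KKT) pairs, with a linear function of the primal and dual variables. A solvable QP can therefore be rewritten as a linear program with linear complementarity constraints (LPCC), a fact on which several global methods rest [4, 6, 12]. Mixed-integer versions of this reformulation usually need bounds on the multipliers. Chen and Burer [2] obtain such bounds from a strictly feasible point. Xia, Vera, and Zuluaga [12] avoid that assumption for continuous QPs over polytopes by combining a perturbed problem with Hoffman's error bound [5]. For bilevel linear programs, Buchheim [1] derives bounds from basic dual solutions.

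Peng, Hou, and Pang [8, Theorem 2.2] recently extended the reformulation to QPs with both binary variables and complementarity constraints. Theirs is the only proof of this extension that we know. It splits the problem into one QP for each value of the binary variables and applies the result of [3] to each piece. It then estimates the multipliers against a Slater point chosen in each piece, and linearizes the remaining products by McCormick's inequalities [7]. Besides bounded variables, it requires every piece to be solvable and to have a Slater point.

The present note starts from the observation that most of this work can be skipped. Each minimizer needs only one multiplier, and a multiplier of smallest support is automatically bounded, because the constraint matrix is the same on all pieces. Thus the multiplier estimate, the Slater points, and the two hypotheses on the pieces all disappear. The objective identity takes one line once the constraints are written with a single matrix. The ingredients are classical: the identity is that of [3], the support reduction is Carathéodory's (see [10, Chapter 7]), and bounding multipliers through bases is the idea used in [1]. Our contribution is the resulting short proof and its weaker hypotheses.

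Section 2 proves the theorem for the LPCC of [8], assuming a nonempty bounded feasible set and sufficiently large multiplier bounds. It also explains why the bounds printed in [8] need a correction. Section 3 gives another LPCC, which is exact whenever the problem has a minimizer.

## 2. The Binary-Constrained QPCC.

Write $\xi\triangleq(x,y,z)\in\mathbb R^{n+2m}$ and $\boldsymbol v\triangleq(\xi,w)$. For a symmetric matrix $\boldsymbol Q$, the binary-constrained QP with complementarity constraints (QPCC) is

$$
\begin{array}{ll}
\textbf{minimize} & f(\boldsymbol v)\triangleq \boldsymbol v^\top\boldsymbol Q\boldsymbol v+\boldsymbol q^\top\boldsymbol v\\[2pt]
\textbf{subject to} & Ax+By+Cz+Dw\ \ge\ e\in\mathbb R^k,\\[2pt]
& 0\le y\perp z\ge 0,\qquad w\in\{0,1\}^\ell .
\end{array}
\tag{2.1}
$$

Let $\mathbb V$ be its feasible set. Partitioning $\boldsymbol Q$ and $\boldsymbol q$ according to $(\xi,w)$, we denote the gradient of $f$ in $\xi$ by

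$$
g(\xi,w)\triangleq 2Q_{\xi\xi}\,\xi+2Q_{\xi w}\,w+q_\xi .
$$

The standing assumption of this section is the following.

- **(feasibility and boundedness)** The set $\mathbb V$ is nonempty, and there are vectors $\underline x$, $\overline x$, $\overline y>0$, and $\overline z>0$ such that

$$
(\xi,w)\in\mathbb V\ \Longrightarrow\ \underline x\le x\le\overline x,\quad y\le\overline y,\quad z\le\overline z .
\tag{2.2}
$$

### 2.1. The linearized problem.

We first restate the LPCC of [8] in matrix form. For $s\in\{0,1\}^m$, and with $\circ$ the componentwise product, put

$$
M\triangleq\begin{bmatrix}A&B&C\\0&I&0\\0&0&I\\0&-I&0\\0&0&-I\end{bmatrix},\qquad
h(w,s)\triangleq\begin{pmatrix}e-Dw\\0\\0\\-\overline y\circ s\\-\overline z\circ(\mathbf 1-s)\end{pmatrix},\qquad
\pi\triangleq\begin{pmatrix}\eta\\u\\u'\\\lambda\\\mu\end{pmatrix}.
\tag{2.3}
$$

The last four blocks of $M\xi\ge h(w,s)$ read $0\le y\le\overline y\circ s$ and $0\le z\le\overline z\circ(\mathbf 1-s)$. Hence (2.2) gives, for binary $w$,

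$$
(\xi,w)\in\mathbb V\iff M\xi\ge h(w,s)\ \text{ for some } s\in\{0,1\}^m .
\tag{2.4}
$$

The complementarity constraints of the LPCC are

$$
M^\top\pi=g(\xi,w),\qquad 0\le\pi\perp M\xi-h(w,s)\ge0 .
\tag{2.5}
$$

Its objective, before linearization, is

$$
\begin{aligned}
\theta&\triangleq f(\xi,w)-\tfrac12\left[\,\xi^\top g(\xi,w)-h(w,s)^\top\pi\,\right]\\
&=\xi^\top Q_{\xi w}\,w+w^\top Q_{ww}\,w+\tfrac12\,q_\xi^\top\xi+q_w^\top w+\tfrac12\,h(w,s)^\top\pi .
\end{aligned}
\tag{2.6}
$$

The nonlinear terms in the second line are multiples of the products

$$
\xi_iw_j,\qquad w_iw_j,\qquad \eta_iw_j,\qquad \lambda_js_j,\qquad \mu_j(1-s_j).
$$

Each has the form $ar$ with $r$ binary. Assign to the first factor $a$ an interval $[\underline a,\overline a]$ as follows:

- the components of $x,y,z,w$ receive $[\underline x_i,\overline x_i]$, $[0,\overline y_i]$, $[0,\overline z_i]$, $[0,1]$, respectively;
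- the multipliers $\eta_i,\lambda_j,\mu_j$ receive $[0,\Delta_i]$, $[0,\Delta_j^1]$, $[0,\Delta_j^0]$, respectively.

We call the constants $\Delta_i,\Delta_j^1,\Delta_j^0$ the *caps*. Each product $ar$ is then replaced by a new variable $t$, constrained by

$$
\underline a\,r\le t\le\overline a\,r,\qquad \underline a\,(1-r)\le a-t\le\overline a\,(1-r).
\tag{2.7}
$$

LEMMA 2.1 (McCormick). *For $r\in\{0,1\}$, the inequalities (2.7) hold if and only if $t=ar$ and $\underline a\le a\le\overline a$.*

*Proof.* For $r=0$ they say $t=0$ and $\underline a\le a\le\overline a$. For $r=1$ they say $t=a$ and $\underline a\le t\le\overline a$. ∎

The replacement turns $\theta$ into a linear function $\widehat\theta$, and we arrive at

$$
\begin{array}{ll}
\textbf{minimize} & \widehat\theta\\[2pt]
\textbf{subject to} & \text{(2.5)},\quad\text{(2.7) for every product},\quad (w,s)\in\{0,1\}^{\ell+m}.
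\end{array}
\tag{2.8}
$$

This is problem (2.6) of [8], where the dual slacks $(u,u')$ are called $(u,v)$.

### 2.2. Equivalence of the global minimizers.

We use Farkas' lemma in the following form [10, Chapter 7]: *if $g^\top d\ge0$ for every $d$ with $Gd\ge0$, then $g=G^\top p$ for some $p\ge0$.*

Call a vector $\pi$ *basic* if the rows of $M$ indexed by its support are linearly independent. There are finitely many such sets of rows, and $\pi\mapsto M^\top\pi$ is injective on the vectors supported in each of them. So there is a constant $\kappa$, depending only on $M$, with

$$
\|\pi\|\le\kappa\,\|M^\top\pi\|\qquad\text{for every basic }\pi .
\tag{2.9}
$$

Norms are Euclidean. One may take for $\kappa$ the largest reciprocal of the least singular value of a row submatrix of $M$ with full row rank. Let $\gamma$ be an upper bound for $\|g\|$ on the bounded set $\mathbb V$.

THEOREM 2.2. *Suppose that $\mathbb V$ is nonempty, that (2.2) holds, and that every cap is at least $\kappa\gamma$. Then $(\xi,w)$ is a global minimizer of (2.1) if and only if it extends to a global minimizer of (2.8). Both problems attain their minima, and the two minima are equal.*

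*Proof.* **Step 1: every feasible tuple of (2.8) has $(\xi,w)\in\mathbb V$ and $\widehat\theta=f(\xi,w)$.** The inclusion follows from (2.4), and Lemma 2.1 gives $\widehat\theta=\theta$. By (2.5),

$$
\xi^\top g(\xi,w)=\pi^\top M\xi=\pi^\top h(w,s),
$$

so the bracket in (2.6) vanishes.

**Step 2: every minimizer $(\xi,w)$ of (2.1) extends to a feasible tuple of (2.8).** Choose $s$ by (2.4), write $g=g(\xi,w)$, and let $J$ index the active rows of $M\xi\ge h(w,s)$. If $M_Jd\ge0$, then $(\xi+\tau d,w)\in\mathbb V$ for small $\tau>0$ by (2.4), and therefore $g^\top d\ge0$. By Farkas' lemma, $g=M^\top\pi$ for some $\pi\ge0$ supported in $J$. Every such $\pi$ satisfies (2.5).

Take one of smallest support. It is basic. Otherwise $M^\top\rho=0$ for some $\rho$ that is supported within the support of $\pi$ and has a positive entry. Subtracting $\min\{\pi_i/\rho_i:\rho_i>0\}\,\rho$ from $\pi$ would then give such a vector with smaller support.

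Hence $\|\pi\|\le\kappa\|g\|\le\kappa\gamma$ by (2.9), so the multipliers respect their caps. Setting each product variable equal to its product now satisfies (2.7), by (2.2) and Lemma 2.1.

**Step 3: conclusion.** The set $\mathbb V$ is nonempty and compact, so $f$ attains a minimum $f^*$ on it. By Step 1, $\widehat\theta\ge f^*$ on the feasible set of (2.8), with equality exactly when $(\xi,w)$ minimizes (2.1). By Step 2, every minimizer of (2.1) occurs in such a tuple. ∎

No piece $\{\xi:M\xi\ge h(w,s)\}$ has been required to have a Slater point, or even to be nonempty. The theorem therefore covers equality constraints written as pairs of inequalities, such as the simplex and budget constraints of the test problem in [8, Section 5.1]. Some form of Farkas' lemma is unavoidable: for $\boldsymbol Q=0$ and $m=\ell=0$, the theorem asserts that a linear program over a nonempty polytope has a dual optimal solution.

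Step 2 uses only local optimality. By Step 1, the extension of a local minimizer of (2.1) is then a local minimizer of (2.8). This recovers the positive assertion of [8, Theorem 2.3] under the hypotheses of Theorem 2.2.

### 2.3. Caps from Slater points.

The rest of this section is not needed for Theorem 2.2. It relates our caps to those of [8], which are built from the following data.

- **(Slater points)** For each binary pair $p=(w,s)$ there is $\xi^p=(x^p,y^p,z^p)$ with $M\xi^p\ge h(p)$ and
$$\sigma^p\triangleq Ax^p+By^p+Cz^p+Dw-e>0.$$
Moreover, $y_j^p<\overline y_j$ if $s_j=1$, and $z_j^p<\overline z_j$ if $s_j=0$.

Let $\Gamma>0$ be any upper bound for $g(\xi,w)^\top(\xi^p-\xi)$ over the solutions of (2.5) with binary $p=(w,s)$. The caps printed in [8] are

$$
\Delta_i=\min_p\frac{\Gamma}{\sigma_i^p},\qquad
\Delta_j^1=\min_{p\,:\,s_j=1}\frac{\Gamma}{\overline y_j-y_j^p},\qquad
\Delta_j^0=\min_{p\,:\,s_j=0}\frac{\Gamma}{\overline z_j-z_j^p}.
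\tag{2.10}
$$

Each is a positive multiple of $\Gamma$, which is left unspecified in [8]. Thus Theorem 2.2 proves the theorem of [8] with the caps (2.10) for all sufficiently large $\Gamma$. For an arbitrary admissible $\Gamma$ these caps can fail, as Section 2.4 shows. The following replacement is valid for every admissible $\Gamma$ and does not involve $\kappa$.

COROLLARY 2.3. *Assume (2.2) and the existence of Slater points. The conclusions of Theorem 2.2 hold for any caps satisfying*

$$
\Delta_i\ge\max_p\frac{\Gamma}{\sigma_i^p},\qquad
\Delta_j^1\ge\gamma+\sum_{i=1}^k|B_{ij}|\,\Delta_i,\qquad
\Delta_j^0\ge\gamma+\sum_{i=1}^k|C_{ij}|\,\Delta_i .
$$

*Proof.* It suffices to show that the basic multiplier of Step 2 respects these caps. With $p=(w,s)$, condition (2.5) gives

$$
\pi^\top\big(M\xi^p-h(p)\big)=\pi^\top M(\xi^p-\xi)=g^\top(\xi^p-\xi)\le\Gamma .
$$

All terms on the left are nonnegative, so $\eta_i\le\Gamma/\sigma_i^p\le\Delta_i$. The rows of $M$ belonging to $u_j$ and $\lambda_j$ are opposite, so $u_j\lambda_j=0$. Since $\lambda-u=B^\top\eta-g_y$, where $g_y$ is the $y$-block of $g$, we get $\lambda_j\le|(B^\top\eta-g_y)_j|\le\Delta_j^1$. The same argument applies to $\mu_j$. ∎

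### 2.4. A counterexample.

There are two difficulties with (2.10). A bound valid on all pieces calls for a maximum over $p$ instead of a minimum. Also, a Slater point gives no direct bound on $\lambda_j$ when $s_j=0$, although (2.7) still imposes $\lambda_j\le\Delta_j^1$ in that case. Both difficulties occur in the problem

$$
\begin{array}{ll}
\textbf{minimize} & 2w-x-z-5yz\\[2pt]
\textbf{subject to} & x+1\ge0,\quad 2-x\ge0,\quad 1+9w-x\ge0,\quad 1-y-z\ge0,\\[2pt]
& 0\le y\perp z\ge0,\quad w\in\{0,1\},
\end{array}
$$

with $\underline x=-1$, $\overline x=2$, and $\overline y=\overline z=1$.

All four pieces are compact and have the origin as a Slater point. Here $g=(-1,\,-5z,\,-1-5y)$, so $g^\top(0-\xi)=x+z\in[-1,3]$ on $\mathbb V$, and $\Gamma=3$ is admissible. Formula (2.10) then gives $\Delta_3=3/10$ and $\Delta_1^1=3$.

The unique minimizer is $(x,y,z,w)=(1,0,1,0)$, and it forces $s=0$. At this point (2.5) yields

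$$
\eta_3=1,\qquad \eta_4+\mu=1,\qquad \lambda=5-\eta_4+u\ge4 .
$$

Either of the two caps alone therefore excludes the minimizer from (2.8). The convention in [8] that $\Delta_j^1=0$ when $s_j=0$, if taken literally, excludes it for every $\Gamma$. This is why we treat the caps as constants independent of $s$ and require them to be large enough.

## 3. A Formulation without Bounds.

The caps and the product variables belong to the particular formulation (2.8). If any exact LPCC is acceptable, they can be avoided by giving the binary restrictions their own multipliers and leaving all multipliers free in sign. Sign-free multipliers for complementarity constraints appear in weak stationarity [9], and stationarity on the affine hull of a face is a standard tool for indefinite QPs; see, e.g., [11].

We now drop assumption (2.2). Collect the inequalities $Ax+By+Cz+Dw\ge e$, $y\ge0$, $z\ge0$, and $0\le w\le\mathbf 1$ into a single system $L\boldsymbol v\ge b$. Consider the binary-constrained LPCC

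$$
\begin{array}{ll}
\underset{\boldsymbol v,\,\alpha,\,\beta}{\textbf{minimize}} & \tfrac12\,\boldsymbol q^\top\boldsymbol v+\tfrac12\,b^\top(\alpha-\beta)\\[4pt]
\textbf{subject to} & \boldsymbol v\in\mathbb V,\qquad 2\boldsymbol Q\boldsymbol v+\boldsymbol q=L^\top(\alpha-\beta),\\[2pt]
& 0\le\alpha\perp L\boldsymbol v-b\ge0,\qquad 0\le\beta\perp L\boldsymbol v-b\ge0 .
\end{array}
\tag{3.1}
$$

THEOREM 3.1. *Suppose that (2.1) has a global minimizer. Then $\boldsymbol v$ is a global minimizer of (2.1) if and only if it extends to a global minimizer of (3.1), and the two minima are equal.*

*Proof.* At a feasible tuple of (3.1) we have

$$
\boldsymbol v^\top(2\boldsymbol Q\boldsymbol v+\boldsymbol q)=(\alpha-\beta)^\top L\boldsymbol v=b^\top(\alpha-\beta),
$$

so the objective equals $f(\boldsymbol v)$. It remains to extend each minimizer $\boldsymbol v$ of (2.1) to a feasible tuple.

Let $J$ index the active rows of $L\boldsymbol v\ge b$, and suppose $L_Jd=0$. Moving along $d$ keeps $w$ fixed and keeps every zero component of $y$ and $z$ at zero. Hence $\boldsymbol v+\tau d\in\mathbb V$ for all small $|\tau|$, and so $(2\boldsymbol Q\boldsymbol v+\boldsymbol q)^\top d=0$. Being orthogonal to the kernel of $L_J$, the gradient equals $L^\top\nu$ for some $\nu$ supported in $J$. Take $\alpha$ and $\beta$ to be the positive and negative parts of $\nu$. ∎

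## 4. Conclusion.

For a nonempty bounded feasible set and sufficiently large caps, the reformulation of Peng, Hou, and Pang follows from one identity and one multiplier of smallest support. No assumption on the individual pieces is needed. With the formulation (3.1), solvability alone suffices. Both results concern exactness only. The constant $\kappa$ may be large and expensive to evaluate, and we have not tested how (3.1) performs within the progressive integer programming method of [8].
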